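\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pp}{\mathbb{P}}
\DeclareMathOperator{\Ee}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\One}{\mathbf 1}

\title{\large\bfseries THE MARGINAL DISTRIBUTIONS WHICH ADMIT NON-STABLE LIMIT LAWS FOR SUMS OF
$K$-TUPLEWISE INDEPENDENT AND IDENTICALLY DISTRIBUTED RANDOM VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

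\begin{document}
\maketitle

\begin{abstract}
Normalized partial sums of mutually independent random variables with a common distribution $F$ can have a non-degenerate limit law only if $F$ lies in the domain of attraction of a stable law, and the limit is then stable. Rai\v{c} showed that every non-degenerate $F$ with finite variance is the marginal of a triplewise independent sequence whose standardized sums have a non-normal limit. We determine all marginals admitting a counterexample of this kind, for every order of independence and with no moment assumption. For each $K\ge2$, a non-degenerate $F$ is the marginal of a $K$-tuplewise independent sequence whose normalized sums converge to a non-degenerate, non-stable law if and only if $F$ lies in a stable domain of attraction. This condition is necessary even for the existence of any non-degenerate limit under pairwise independence. If the stable index is below $2$, the scaling constants and the tail asymptotics of such a limit are also the same as under mutual independence. If the index is $2$ and the normalization is that of the central limit theorem, the limit laws of pairwise or triplewise independent sequences are exactly the laws with mean zero and variance at most one.

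\medskip\noindent
\emph{MSC 2020:} 60F05 (primary); 60E07, 62E20 (secondary).
\end{abstract}

\section{Introduction}
\label{sc:Intr}

Let $X_1,X_2,\ldots$ be real random variables with a common distribution $F$, and let $W$ be a generic random variable with this distribution. We always assume that $F$ is non-degenerate, that is, not a point mass. For constants $a_n>0$ and $b_n\in\RR$, consider the normalized partial sums
\begin{equation}
\label{eq:Sn}
 S_n:=\frac1{a_n}\biggl(\sum_{k=1}^nX_k-b_n\biggr).
\end{equation}
For mutually independent summands, the classical theory makes two assertions. First, every non-degenerate limit law of $S_n$ is stable. Second, the constants can be chosen to produce such a limit precisely when $F$ meets the following condition: see \cite[\S35]{GK} or \cite[Section~XVII.5]{Feller}.

\begin{condition}
\label{cn:DA}
One of the following holds as $x\to\infty$:
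\begin{itemize}
\item $x^2\Pp(|W|>x)\big/\Ee\min\{W^2,x^2\}\to0$, in which case we put $\alpha:=2$;
\item $\Pp(|W|>x)$ varies regularly with index $-\alpha$ for some $\alpha\in(0,2)$, and the ratio $\Pp(W>x)/\Pp(|W|>x)$ converges.
\end{itemize}
\end{condition}

One then says that $F$ lies in the domain of attraction of a stable law with index $\alpha$. We call $a_n$ and $b_n$ \emph{classical} constants if they give a non-degenerate limit for mutually independent summands. For instance, if $F$ has mean $\mu$ and finite variance $\sigma^2$, then $\alpha=2$ and the constants $a_n=\sigma\sqrt n$, $b_n=n\mu$ are classical. We ask what becomes of the two assertions under the following weaker form of independence.

\begin{definition}
Given an integer $K\ge2$, a family of random variables is called \emph{$K$-tuplewise independent} if each of its subfamilies with at most $K$ members is mutually independent. For $K=2$ and $K=3$, we say \emph{pairwise} and \emph{triplewise} independent.
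\end{definition}

Most earlier work concerns the first assertion for $F$ with finite variance. Janson \cite{Janson} gives several classes of pairwise independent counterexamples. Pruss \cite{Pruss} gives a counterexample for every $K$, and strictly stationary ones are due to Bradley and Pruss \cite{BP} and Weakley \cite{Weakley}. These examples for general $K$ have symmetric marginals, and the non-normal limits in \cite{BP,Weakley} are obtained along subsequences. Avanzi et al.\ \cite{CE2} for $K=2$ and Boglioni Beaulieu et al.\ \cite{CE3} for $K=3$ obtain explicit non-normal limits for a large class of marginals; see Panda and Barman \cite{PB} for rates of convergence. Rai\v{c} \cite{Raic} proves that every $F$ with finite variance is the marginal of a triplewise independent sequence whose standardized sums converge, along the whole sequence, to a non-normal law. His proof uses the graph construction of \cite{CE3} and leaves the case $K\ge4$ open.

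For infinite variance, pairwise independent examples come from circle rotations with a random angle and a random starting point. Sums of functions with power singularities along such orbits have limit laws: see Sinai and Ulcigrai \cite{SU} and the survey \cite{DF}. We know of no earlier version of the second assertion for $K$-tuplewise independent summands. Some restriction on the dependence is clearly needed, since $X_k=W$, $a_n=n$ and $b_n=0$ give a non-degenerate limit for any $F$; compare the discussion in \cite[Section~2]{BJMW}.

We show that the second assertion requires nothing more than pairwise independence. The proof is given in Section~\ref{sc:Nec}.

\begin{theorem}
\label{th:Nec}
Let $X_1,X_2,\ldots$ be pairwise independent with distribution $F$. Suppose that, for some constants $a_n>0$ and $b_n\in\RR$, the sums $S_n$ converge in law to a non-degenerate random variable $Y$. Then $F$ satisfies Condition~\ref{cn:DA}. Moreover, if $\alpha<2$, there are finite constants $c_+,c_-\ge0$ with $c_++c_->0$ such that
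\begin{equation}
\label{eq:Tails}
 \lim_{n\to\infty}n\Pp(\pm W>a_n)=c_\pm=\lim_{y\to\infty}y^\alpha\Pp(\pm Y>y).
\end{equation}
\end{theorem}

No regularity of $a_n$ or $b_n$ is assumed here. For $\alpha<2$, the first equality in \eqref{eq:Tails} says that $a_n$ is a classical scaling sequence. The second says that $Y$ has the same tail constants as the corresponding stable law.

The first assertion, on the other hand, fails for every $K$ and for every marginal which Theorem~\ref{th:Nec} does not rule out. This is our main result.

\begin{theorem}
\label{th:Main}
For each integer $K\ge2$ and each non-degenerate distribution $F$ on the real line, the following are equivalent:
\begin{enumerate}[\upshape(a)]
\item $F$ satisfies Condition~\ref{cn:DA}.
\item There are $K$-tuplewise independent $X_1,X_2,\ldots$ with distribution $F$ and constants $a_n>0$, $b_n\in\RR$ such that $S_n$ converges in law to a non-degenerate distribution which is not stable.
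\item There are pairwise independent $X_1,X_2,\ldots$ with distribution $F$ and constants $a_n>0$, $b_n\in\RR$ such that $S_n$ converges in law to a non-degenerate distribution.
\end{enumerate}
If {\upshape(a)} holds, then any prescribed classical constants can be used in {\upshape(b)}.
\end{theorem}

The theorem of Rai\v{c} is contained in the implication (a)$\,\Rightarrow\,$(b) for $K=3$ and finite variance. Theorem~\ref{th:Main} extends it to all $K$ and all stable domains of attraction, and shows that the class of marginals cannot be enlarged any further. For example, no pairwise independent coupling of St.~Petersburg games gives a non-degenerate limit law for the total gain, whatever the normalization. We prove Theorem~\ref{th:Main} at the end of Section~\ref{sc:Con}.

For $K\le3$ and $\alpha=2$, which includes the setting of \cite{CE2,CE3,Raic}, our construction also identifies every possible limit. The next result is proved in Section~\ref{sc:Real}.

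\begin{theorem}
\label{th:Laws}
Let $K\in\{2,3\}$, let $F$ satisfy Condition~\ref{cn:DA} with $\alpha=2$, and let $a_n,b_n$ be classical constants giving the standard normal limit. A probability distribution is the limit law of $S_n$ for some $K$-tuplewise independent sequence with marginal $F$ if and only if it has mean zero and variance at most one.
\end{theorem}

The restriction $K\le3$ cannot be dropped: see Remark~\ref{rk:Four}. We do not describe the set of all limit laws for $K\ge4$ or for $\alpha<2$. As in \cite{Raic}, the sequences are not required to be stationary.

\section{Construction of sequences}
\label{sc:Con}

In this section, $F$ satisfies Condition~\ref{cn:DA} and $a_n,b_n$ are classical constants. Put
\[
 \xi_{n,k}:=\frac{X_k-b_n/n}{a_n},\qquad\text{so that}\qquad S_n=\sum_{k=1}^n\xi_{n,k}.
\]
Let $(L_t)_{t\ge0}$ be the L\'evy process for which $L_1$ follows the classical stable limit law. We use the following standard facts: see \cite[Chapter~XVII]{Feller} and \cite[Chapter~15]{Kall}. If the $X_k$ are mutually independent, then $\sum_{ns<k\le nt}\xi_{n,k}$ converges in law to $L_t-L_s$ for $0\le s<t$. The three sequences
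\begin{equation}
\label{eq:Three}
 n\Pp(|\xi_{n,1}|>1),\qquad
 n\Ee\bigl[\xi_{n,1}\One(|\xi_{n,1}|\le1)\bigr],\qquad
 n\Ee\bigl[\xi_{n,1}^2\One(|\xi_{n,1}|\le1)\bigr]
\end{equation}
have finite limits, which are $0$, $0$ and $1$ if $L_1$ is standard normal. Finally, for each $\lambda>0$,
\begin{equation}
\label{eq:Scale}
 (L_{\lambda s})_{s\ge0}\overset{\mathrm{law}}=(\lambda^{1/\alpha}L_s+s\,d_\lambda)_{s\ge0},
\end{equation}
with constants $d_\lambda$ which are bounded for $\lambda\in(0,1]$.

We first note that a short initial segment of the sequence is negligible.

\begin{lemma}
\label{lm:Init}
There is a constant $C$, depending only on $F$, $(a_n)$ and $(b_n)$, such that for every pairwise independent sequence with marginal $F$, all $n$, all $\eps>0$, $\delta\in(0,1]$ and $k\le\delta n$,
\[
 \Pp\bigl(|\xi_{n,1}+\cdots+\xi_{n,k}|>\eps\bigr)\le C\delta(1+\eps^{-2}).
\]
\end{lemma}

\begin{proof}
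Let $C_0$ bound the absolute values of the sequences \eqref{eq:Three}. With probability at least $1-C_0\delta$, the sum equals $\sum_{i\le k}\xi_{n,i}\One(|\xi_{n,i}|\le1)$. By pairwise independence, the latter has second moment at most $C_0\delta+C_0^2\delta^2$. Now apply Markov's inequality.
\end{proof}

We shall divide the indices into blocks of geometrically growing lengths and prescribe the joint distribution of the ranks of the block sums. A random dilation of the blocks will make the whole sequence $S_n$ converge.

\begin{definition}
A \emph{$K$-pattern} consists of numbers $1=t_0<t_1<\cdots<t_m=q$ and a bounded, almost everywhere continuous probability density $\psi$ on $[0,1]^m$ under which the coordinates are uniformly distributed and $K$-tuplewise independent.
\end{definition}

Fix a $K$-pattern and define $t_l$ for all $l\in\ZZ$ by $t_{l+m}=qt_l$. For $\theta>0$, call the intervals $(\theta t_{l-1},\theta t_l]$ \emph{blocks}. The blocks with $l=jm+1,\ldots,jm+m$ make up the $j$-th \emph{period} $(\theta q^j,\theta q^{j+1}]$.

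Start with mutually independent random variables $X_k$, $k\ge1$, and $U_l$, $l\in\ZZ$, where $X_k$ follows $F$ and $U_l$ is uniform on $(0,1)$. Let $\Delta_l$ be the sum of the $X_k$ with $k$ in the $l$-th block, an empty sum being zero, and let $F_l$ be its distribution function. The \emph{ranks}
\[
 R_l:=(1-U_l)F_l(\Delta_l-)+U_lF_l(\Delta_l)
\]
are independent and uniform on $(0,1)$. This standard randomization deals with atoms, as does the splitting of a quantile in \cite{Raic}. Now change the joint law of the variables belonging to the $j$-th period by the density
\[
 \psi(R_{jm+1},\ldots,R_{jm+m}).
\]
Do this for every $j$, keeping different periods independent. Denote by $P_\theta$ the resulting law of $(X_1,X_2,\ldots)$. Its finite-dimensional distributions are piecewise constant in $\theta$, and $P_{q\theta}=P_\theta$. We define the law
\begin{equation}
\label{eq:Mix}
 P:=\int_0^1P_{q^{-v}}\,dv=\int_0^1P_{nq^{-v}}\,dv,
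\end{equation}
where the second equality holds for every $n$ by periodicity.

To describe the limit, carry out the same change of measure on the increments of $L$ within each period. Here $R_l$ is obtained by applying to $L_{\theta t_l}-L_{\theta t_{l-1}}$ its own distribution function, which is continuous. For $\theta\in(1/q,1]$ and $J\ge1$, let $Y_{\theta,J}$ be the increment of the modified process over $(\theta q^{-J},1]$.

\begin{proposition}
\label{pr:Pattern}
Under $P$, the variables $X_1,X_2,\ldots$ are $K$-tuplewise independent with distribution $F$. For each $\theta\in(1/q,1]$, the variables $Y_{\theta,J}$ converge in law to some $Y_\theta$ as $J\to\infty$. Under $P$, the sums $S_n$ converge in law to a random variable $Y$ with
\begin{equation}
\label{eq:Y}
 \Ee e^{\ii uY}=\int_0^1\Ee\exp(\ii uY_{q^{-v}})\,dv,\qquad u\in\RR.
\end{equation}
\end{proposition}

\begin{proof}
Any $K$ indices meet at most $K$ blocks of a given period. Integrating out the remaining blocks of that period turns $\psi$ into the constant $1$. Hence any $K$ of the $X_k$ have joint law $F^{\otimes K}$ under each $P_\theta$, and therefore under $P$.

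Fix $\theta\in(1/q,1]$ and use the blocks defining $P_{n\theta}$. The sum
\[
 S_{n,J}:=\sum_{n\theta q^{-J}<k\le n}\xi_{n,k}
\]
involves only the periods $-J,\ldots,0$. Consider the sums of the $\xi_{n,k}$ over the finitely many blocks of these periods, splitting the block which contains $n$ at that point. Before the change of measure, these sums converge jointly in law to the corresponding increments of $L$. Ranks are unaffected by increasing affine maps, and the distribution functions of the normalized block sums converge uniformly because their limits are continuous. Thus the ranks converge jointly with the sums. Since $\psi$ is bounded and almost everywhere continuous, the law of $S_{n,J}$ under $P_{n\theta}$ converges to that of $Y_{\theta,J}$.

By Lemma~\ref{lm:Init}, for every $u_0>0$ we have, under $P_{n\theta}$,
\[
 \lim_{J\to\infty}\ \sup_n\ \sup_{|u|\le u_0}\bigl|\Ee e^{\ii uS_n}-\Ee e^{\ii uS_{n,J}}\bigr|=0.
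\]
Consequently, the characteristic functions of $Y_{\theta,J}$ converge locally uniformly to that of some $Y_\theta$, and the characteristic functions of $S_n$ under $P_{n\theta}$ have the same limit. The last assertion follows from \eqref{eq:Mix} by dominated convergence.
\end{proof}

The next pattern is a variant of the constraint on the product of the signs of block sums used by Pruss \cite{Pruss} and by Bradley and Pruss \cite{BP}.

\begin{proposition}
\label{pr:NonStable}
Let $m:=K+1$, $t_l:=l+1$ for $0\le l\le m$, and
\[
 \psi(r_1,\ldots,r_m):=1+\prod_{l=1}^mh(r_l),\qquad h:=\One_{(1/2,3/4)}-\One_{(1/4,1/2)}.
\]
This is a $K$-pattern, and the corresponding limit $Y$ is neither degenerate nor stable.
\end{proposition}

\begin{proof}
We have a $K$-pattern because $|h|\le1$ and $\int_0^1h=0$. Let $\Phi$ be the distribution function of $L_1$ and put $\eta:=h(\Phi(L_1))$. Then $\Ee\eta=0$, there is a constant $C_1$ such that $\eta=0$ unless $|L_1|\le C_1$, and $\beta:=\Ee(\eta L_1)>0$.

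We claim that
\begin{equation}
\label{eq:Bridge}
 \sup_{0\le s\le1}\Ee|\eta L_s|<\infty\qquad\text{and}\qquad\Ee(\eta L_s)=s\beta\quad(0\le s\le1).
\end{equation}
The characteristic function of $L_1$ is integrable and absolutely continuous with an integrable derivative. Hence $L_1$ has a density bounded by $C_2/|x|$ for some $C_2$. By \eqref{eq:Scale}, the density of $L_\lambda$ is bounded by $C_2/|x-d_\lambda|$. By independence of increments,
\[
 \Ee|\eta L_s|\le\sup_{x\in\RR}|x|\Pp\bigl(|x+L_{1-s}|\le C_1\bigr),
\]
and the right-hand side is bounded uniformly in $s$ because the $d_\lambda$, $\lambda\le1$, are bounded. Next, for $s+s'\le1$, the pairs $(L_{s+s'}-L_s,L_1)$ and $(L_{s'},L_1)$ have the same law. So $s\mapsto\Ee(\eta L_s)$ is additive and bounded, hence linear. This proves \eqref{eq:Bridge}.

For $0\le s\le1$, define $\rho(s,u):=\Ee(\eta e^{\ii uL_s})/\Ee e^{\ii uL_s}$. From \eqref{eq:Bridge} and $\Ee\eta=0$, we obtain a constant $C_3$ such that
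\begin{equation}
\label{eq:rho}
 |\rho(s,u)|\le C_3|u|\quad(|u|\le1),\qquad\lim_{u\to0}\frac{\rho(s,u)}{\ii u}=s\beta.
\end{equation}
Fix $\theta\in(1/q,1]$. Each block of the $j$-th period has length $\theta q^j$. Let $s_l$ be the proportion of the $l$-th block which lies in $(0,1]$; in particular, $s_l=1$ for $l\le0$. By independence of increments and \eqref{eq:Scale}, whose drift terms cancel in the ratio defining $\rho$,
\[
 \Ee e^{\ii uY_\theta}
 =\Ee e^{\ii uL_1}\prod_{j\le0}\biggl(1+\prod_{l=jm+1}^{jm+m}\rho\bigl(s_l,(\theta q^j)^{1/\alpha}u\bigr)\biggr).
\]
For $|u|\le1$, the inner product has modulus at most $(C_3|u|)^mq^{jm/\alpha}$, which is summable over $j\le0$. Using \eqref{eq:Y}, \eqref{eq:rho} and dominated convergence, we find that
\begin{equation}
\label{eq:Expand}
 \frac{\Ee e^{\ii uY}}{\Ee e^{\ii uL_1}}=1+\omega(\ii u)^m+o(|u|^m)\qquad(u\to0).
\end{equation}
Here $\omega$ is the average of $\beta^m\sum_{j\le0}(\theta q^j)^{m/\alpha}\prod_{l=jm+1}^{jm+m}s_l$ over $\theta=q^{-v}$, $0<v<1$. In particular, $\omega>0$.

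For $u>0$, the continuous logarithm of a stable or degenerate characteristic function is a linear combination of $u\log u$ and powers $u^a$ with $0<a\le2$. Such a combination is $O(u^3)$ as $u\downarrow0$ only if it vanishes identically. If $Y$ were stable or degenerate, the logarithm of the left-hand side of \eqref{eq:Expand} would be such a combination. This is impossible because $m\ge3$ and $\omega\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Main}]
Propositions~\ref{pr:Pattern} and~\ref{pr:NonStable} show that (a) implies (b), with any classical constants. Clearly, (b) implies (c). Finally, (c) implies (a) by Theorem~\ref{th:Nec}.
\end{proof}

\section{Necessity of the condition}
\label{sc:Nec}

We now prove Theorem~\ref{th:Nec}; nothing from Section~\ref{sc:Con} is used. The idea is that, outside the domain of attraction of the normal law, a large value of $S_n$ is caused by a single large summand. The tails of the fixed variable $Y$ then control those of $F$ at all large scales. The difficulty is that under pairwise independence, the small summands may cancel a large one. The first two lemmas deal with this.

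For a random variable $V$ and $x>0$, put
\[
 G_V(x):=\Pp(|V|>x),\qquad H_V(x):=\Ee\min\{V^2,x^2\}=\int_0^x2uG_V(u)\,du,\qquad Q_V(x):=\frac{H_V(x)}{x^2}.
\]
The function $H_V$ is non-decreasing, while $Q_V$ is continuous, non-increasing and tends to zero. Moreover, $G_V\le Q_V\le1$. If $\Pp(V\ne0)>0$, also put $g_V:=G_V/Q_V$. For $t\ge1$, we have
\begin{equation}
\label{eq:Hg}
 H_V(tx)=H_V(x)\exp\biggl(2\int_x^{tx}g_V(u)\frac{du}u\biggr),\qquad g_V(tx)\le t^2g_V(x).
\end{equation}
The first alternative in Condition~\ref{cn:DA} says that $g_W(x)\to0$.

\begin{lemma}
\label{lm:TwoSided}
Let $V_1,\ldots,V_n$ be pairwise independent copies of a symmetric non-degenerate random variable $V$, and let $T$ be their sum. For $x>0$, put $\lambda:=nQ_V(x)$. Then $Q_T(x)\le\lambda$. If $\lambda\le1/32$, then also
\[
 \Pp(|T|>x/2)\ge\tfrac1{32}\,g_V(x)^2\lambda.
\]
\end{lemma}

\begin{proof}
Put $p:=nG_V(x)=g_V(x)\lambda$ and
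\[
 U:=\sum_kV_k\One(|V_k|\le x),\qquad N:=\sum_k\One(|V_k|>x),\qquad R:=\sum_k\operatorname{sgn}(V_k)\One(|V_k|>x).
\]
Symmetry of $V$ and pairwise independence give
\[
 \Ee U^2=(\lambda-p)x^2,\qquad\Ee R^2=\Ee N=p,\qquad\Ee(UR)=0,\qquad\Ee[N(N-1)]\le p^2.
\]
In particular, $Q_T(x)\le\Pp(N\ge1)+\Ee U^2/x^2\le\lambda$.

Consider the event $E:=\{N=1,\ |T|\le x/2\}$, on which $R^2=1$ and $UR\le-x/2$. By the Cauchy--Schwarz inequality,
\[
 \frac x2\Pp(E)\le-\Ee(UR\One_E)=\Ee(UR\One_{E^c})\le x\sqrt\lambda\,\sqrt{p-\Pp(E)}.
\]
If $\Pp(E)\ge p/2$, this gives $p-\Pp(E)\ge p^2/(16\lambda)$. The same bound holds if $\Pp(E)<p/2$, because $p\le\lambda$. Since $\Pp(N=1)\ge\Ee N-\Ee[N(N-1)]\ge p-p^2$, we conclude that for $\lambda\le1/32$,
\[
 \Pp(|T|>x/2)\ge\Pp(N=1)-\Pp(E)\ge\frac{p^2}{16\lambda}-p^2\ge\frac{p^2}{32\lambda}.\qedhere
\]
\end{proof}

Next, we show that convergence in law prevents the marginal from alternating between Gaussian and heavy-tailed behaviour.

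\begin{lemma}
\label{lm:Dich}
Let $V_1,V_2,\ldots$ be pairwise independent copies of a symmetric non-degenerate random variable $V$, with partial sums $T_n$. Suppose that $T_n/a_n$ converges in law to $Z$, where $a_n>0$ and $\Pp(Z\ne0)>0$. Then either $g_V(x)\to0$ or $\liminf g_V(x)>0$ as $x\to\infty$.
\end{lemma}

\begin{proof}
We start with an observation. Let $0<\lambda\le1/32$, and let $x_k\to\infty$ satisfy $g_V(x_k)\ge\eta>0$. Then there is $y\in[0,\infty)$ such that
\begin{equation}
\label{eq:Obs}
 \Pp(|Z|\ge y/2)\ge\frac{\eta^2\lambda}{32},\qquad
 Q_Z(tz)\le\lambda\limsup_{k\to\infty}\frac{Q_V(tx_k)}{Q_V(x_k)}\quad(z>y,\ t\ge1).
\end{equation}
Indeed, put $n_k:=\lfloor\lambda/Q_V(x_k)\rfloor$, so that $n_k\to\infty$ and $n_kQ_V(x_k)\to\lambda$. Let $y_k:=x_k/a_{n_k}$. By Lemma~\ref{lm:TwoSided},
\[
 \liminf_{k\to\infty}\Pp\bigl(|T_{n_k}|/a_{n_k}>y_k/2\bigr)\ge\eta^2\lambda/32.
\]
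By tightness, the $y_k$ are bounded. Pass to a subsequence along which $y_k\to y$. The first inequality in \eqref{eq:Obs} follows from the portmanteau theorem. If $z>y$, then eventually $za_{n_k}\ge x_k$, so that $Q_{T_{n_k}/a_{n_k}}(tz)\le n_kQ_V(tx_k)$ by Lemma~\ref{lm:TwoSided}. Letting $k\to\infty$ gives the second inequality.

Suppose that $g_V$ does not tend to zero. Fix $\eta_0\in(0,\limsup g_V)$ and put $\eta_1:=\eta_0^2/576$. For large $x$, apply the observation with $\eta=\eta_0$ and $\lambda=Q_Z(3x)/2$. The second inequality in \eqref{eq:Obs}, with $t=1$, forces $y\ge3x$. The first then gives
\[
 G_Z(x)\ge\frac{\eta_0^2}{64}Q_Z(3x)\ge\eta_1Q_Z(x).
\]
Thus $g_Z(x)\ge\eta_1$ for all large $x$, and by \eqref{eq:Hg},
\begin{equation}
\label{eq:Growth}
 \liminf_{x\to\infty}x^{-2\eta_1}H_Z(x)>0.
\end{equation}

Now suppose, for a contradiction, that $g_V(w_k)\to0$ for some $w_k\to\infty$. Put $\eta:=\eta_1/2$ and
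\[
 v_k:=\sup\{x\le w_k:g_V(x)>\eta\}.
\]
Since $\eta<\limsup g_V$, we have $v_k\to\infty$. Choose $x_k\in[v_k/2,v_k]$ with $g_V(x_k)>\eta$. Fix $t\ge1$. We have $g_V\le\eta$ on $(v_k,w_k]$ by definition, and on $[w_k,tw_k]$ for large $k$ by \eqref{eq:Hg}. Therefore, for large $k$,
\[
 H_V(tx_k)\le H_V(tv_k)\le t^{2\eta}H_V(v_k)\le4t^{2\eta}H_V(x_k).
\]
Apply the observation to these $x_k$ with $\lambda=1/32$, and fix $z>y$. We obtain $Q_Z(tz)\le t^{2\eta-2}/8$ for all $t\ge1$. Hence $H_Z(x)=O(x^{2\eta})$, contradicting \eqref{eq:Growth}.
\end{proof}

For the rest of this section, assume the hypotheses of Theorem~\ref{th:Nec}. If $g_W\to0$, there is nothing to prove, so we also assume that $g_W$ does not tend to zero. In particular, $\Ee W^2=\infty$. We omit the subscript $W$ from $G$, $H$, $Q$ and $g$.

\begin{lemma}
\label{lm:Apriori}
There is $\gamma>0$ such that $g\ge\gamma$ on $(0,\infty)$, and consequently
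\begin{equation}
\label{eq:Small}
 H(\eps x)\le\eps^{2\gamma}H(x)\qquad(x>0,\ 0<\eps\le1).
\end{equation}
Moreover, $a_n\to\infty$, $a_{n+1}/a_n\to1$, and
\begin{equation}
\label{eq:nQ}
 \liminf_{n\to\infty}nQ(ya_n)>0\quad(y>0),\qquad\lim_{y\to\infty}\limsup_{n\to\infty}nQ(ya_n)=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $(X_k')$ be an independent copy of the whole sequence $(X_k)$. The variables $V_k:=X_k-X_k'$ are pairwise independent copies of $V:=W-W'$, where $W'$ is an independent copy of $W$. Let $T_n$ be their partial sums. Then $T_n/a_n$ converges in law to the difference $Z$ of two independent copies of $Y$, and $\Pp(Z\ne0)>0$.

Put $M:=\min\{|W|,x\}$ and $M':=\min\{|W'|,x\}$. Since $|M-M'|\le\min\{|V|,x\}\le M+M'$, we have $|H_V(x)-2H(x)|\le2(\Ee M)^2$. For every $c>0$, $\Ee M\le c+\sqrt{H(x)G(c)}$. As $H(x)\to\infty$, it follows that $(\Ee M)^2=o(H(x))$, and so
\begin{equation}
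\label{eq:Sym}
 H_V(x)\sim2H(x)\qquad(x\to\infty).
\end{equation}
The integral formula for $H$ gives
\[
 \frac{H(2x)}{H(x)}-1\le3g(x),\qquad1-\frac{H(x)}{H(2x)}\ge\frac34\,g(2x).
\]
Thus $g\to0$ if and only if $H(2x)/H(x)\to1$, and $\liminf g>0$ if and only if $\liminf H(2x)/H(x)>1$. The same is true for $V$. By \eqref{eq:Sym}, each of these two properties holds for $W$ exactly when it holds for $V$. Lemma~\ref{lm:Dich} now shows that $\liminf g_V>0$ and $\liminf g>0$. On bounded intervals, $g\ge G$ and $g_V\ge G_V$ are bounded away from zero, since $W$ and $V$ are unbounded. Hence $g,g_V\ge\gamma$ on $(0,\infty)$ for some $\gamma>0$, and \eqref{eq:Small} follows from \eqref{eq:Hg}.

By Lemma~\ref{lm:TwoSided}, for all $n$ and $x>0$,
\[
 \Pp(|T_n|>x/2)\ge\frac{\gamma^2}{32}\min\Bigl\{nQ_V(x),\frac1{32}\Bigr\};
\]
if $nQ_V(x)>1/32$, apply the lemma at a point $x'>x$ with $nQ_V(x')=1/32$. Tightness of $T_n/a_n$ therefore gives $\lim_{y}\limsup_nnQ_V(ya_n)=0$. As $Q_V$ is positive and non-increasing, this forces $a_n\to\infty$. Lemma~\ref{lm:TwoSided} also gives $\liminf_nnQ_V(ya_n)\ge Q_Z(y)>0$. Now \eqref{eq:nQ} follows from \eqref{eq:Sym}.

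Finally, $X_{n+1}/a_n\to0$ in probability. So both $S_{n+1}$ and $(X_1+\cdots+X_{n+1}-b_n)/a_n$ converge in law to $Y$. The convergence of types theorem yields $a_{n+1}/a_n\to1$.
\end{proof}

Let $\mathcal F$ be the class of Lipschitz functions $f\colon\RR\to[0,1]$ which vanish near $0$ and are constant near $+\infty$ and near $-\infty$. For $f\in\mathcal F$ and $x,y>0$, put
\[
 A_f(x):=\Ee f(W/x),\qquad B_f(y):=\Ee f(Y/y).
\]
The following is a version of the classical principle of a single big jump.

\begin{lemma}
\label{lm:Jump}
For each $f\in\mathcal F$,
\[
 \lim_{y\to\infty}\limsup_{n\to\infty}\frac{|nA_f(ya_n)-B_f(y)|}{nQ(ya_n)}=0.
\]
\end{lemma}

\begin{proof}
Let $f$ have Lipschitz constant $C_f$ and vanish on $[-r,r]$, where $0<r\le1$. Fix $\eps,\delta\in(0,r/2)$, and write $x:=ya_n$ and $\lambda:=nQ(x)$. Let $N$ be the number of indices $k\le n$ with $|X_k|>\eps x$, let $J$ be the sum of these $X_k$, and let
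\[
 U:=\sum_{k=1}^nX_k\One(|X_k|\le\eps x)-b_n,\qquad\text{so that}\qquad\frac{S_n}y=\frac{J+U}x.
\]
By pairwise independence and \eqref{eq:Small},
\[
 \Ee N\le\lambda/\eps^2,\qquad\Ee[N(N-1)]\le\lambda^2/\eps^4,\qquad\Var(U)\le nH(\eps x)\le\eps^{2\gamma}\lambda x^2.
\]
Take $y$ large and then $n$ large. By \eqref{eq:nQ} and tightness of $S_n$, each of the events
\[
 \{N=0\},\qquad\{|U-\Ee U|\le\delta x/4\},\qquad\{|S_n|\le\delta y/4\}
\]
has probability greater than $2/3$. They therefore intersect, which shows that $|\Ee U|\le\delta x/2$. By Chebyshev's inequality, $\Pp(|U|>\delta x)\le4\eps^{2\gamma}\lambda/\delta^2$.

We now estimate $D:=|f(S_n/y)-\sum_{k\le n}f(X_k/x)|$. If $N\ge2$, then $D\le N\le N(N-1)$. If $N\le1$, then $D=|f((J+U)/x)-f(J/x)|\le1$. If $N\le1$ and $|U|\le\delta x$, then $D\le C_f\delta$, and $D=0$ unless some $|X_k|$, $k\le n$, exceeds $rx/2$. The latter event has probability at most $nG(rx/2)\le4\lambda/r^2$. Altogether,
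\[
 \frac{|\Ee f(S_n/y)-nA_f(x)|}\lambda\le\frac{\Ee D}\lambda\le\frac{4C_f\delta}{r^2}+\frac{4\eps^{2\gamma}}{\delta^2}+\frac\lambda{\eps^4}.
\]
For fixed $y$, we have $\Ee f(S_n/y)\to B_f(y)$, while $\lambda$ stays bounded away from zero by \eqref{eq:nQ}. It remains to let $n\to\infty$, $y\to\infty$, $\eps\to0$ and $\delta\to0$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Nec}]
Fix $f_0\in\mathcal F$ with $\One(|u|>1)\le f_0(u)\le\One(|u|>1/2)$, and write $A:=A_{f_0}$, $B:=B_{f_0}$. Then
\begin{equation}
\label{eq:AQ}
 \gamma Q\le G\le A\le4Q.
\end{equation}
Let $f\in\mathcal F$ vanish on $[-r,r]$, where $0<r\le1$. Then $A_f\le Q/r^2$, so $A_f/A$ is bounded. For $s\in[1/2,2]$, we have $|f(su)-f(u)|\le C|s-1|\One(|u|>r/2)$, with $C$ depending only on $f$. Applying this to both $f$ and $f_0$, we see that
\begin{equation}
\label{eq:Cont}
 \frac{A_f(x')}{A(x')}-\frac{A_f(x)}{A(x)}\to0\qquad\text{whenever}\quad x'/x\to1.
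\end{equation}
By Lemma~\ref{lm:Jump} and \eqref{eq:AQ},
\begin{equation}
\label{eq:Key}
 \lim_{y\to\infty}\limsup_{n\to\infty}\biggl|\frac{A_f(ya_n)}{A(ya_n)}-\frac{B_f(y)}{nA(ya_n)}\biggr|=0,\qquad
 \lim_{y\to\infty}\limsup_{n\to\infty}\biggl|1-\frac{B(y)}{nA(ya_n)}\biggr|=0.
\end{equation}
In particular, $B(y)>0$ for large $y$. As $A_f/A$ is bounded, the second relation allows us to replace the denominator $nA(ya_n)$ by $B(y)$ in the first. For fixed $y$, let $n(x)$ be the largest $n$ with $ya_n\le x$. By Lemma~\ref{lm:Apriori}, $n(x)\to\infty$ and $ya_{n(x)}/x\to1$ as $x\to\infty$. So \eqref{eq:Cont} yields
\[
 \lim_{y\to\infty}\limsup_{x\to\infty}\biggl|\frac{A_f(x)}{A(x)}-\frac{B_f(y)}{B(y)}\biggr|=0.
\]
One fraction depends only on $x$ and the other only on $y$. Hence both converge to the same finite limit:
\begin{equation}
\label{eq:ell}
 \ell(f):=\lim_{x\to\infty}\frac{A_f(x)}{A(x)}=\lim_{y\to\infty}\frac{B_f(y)}{B(y)}.
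\end{equation}

Taking $f(u)=f_0(u/t)$, we find that $A(tx)/A(x)$ converges for every $t>0$, and the limit is positive by \eqref{eq:AQ}. A positive measurable function with this property varies regularly \cite[Theorem~1.4.1]{BGT}. Denote the index of $A$ by $-\alpha$. By \eqref{eq:Small}, $x^2Q(x)\ge H(1)x^{2\gamma}$ for $x\ge1$, so $\alpha\le2-2\gamma<2$. For fixed $y$, we have $nA(ya_n)\sim y^{-\alpha}nA(a_n)$, so \eqref{eq:nQ} forces $\alpha>0$. The second relation in \eqref{eq:Key} now reads
\[
 \lim_{y\to\infty}\limsup_{n\to\infty}\biggl|1-\frac{y^\alpha B(y)}{nA(a_n)}\biggr|=0.
\]
Therefore $nA(a_n)$ and $y^\alpha B(y)$ converge to a common limit $\kappa\in(0,\infty)$.

Finally, for $s>1$, choose $f_s\in\mathcal F$ with $\One(u>s)\le f_s(u)\le\One(u>1)$. Then $\ell(f_s)\le1$ and
\[
 A_{f_s}(x)\le\Pp(W>x)\le A_{f_s}(x/s),\qquad B_{f_s}(y)\le\Pp(Y>y)\le B_{f_s}(y/s).
\]
By \eqref{eq:ell}, all limit points at infinity of $\Pp(W>x)/A(x)$ and of $\Pp(Y>y)/B(y)$ lie in $[\ell(f_s),s^\alpha\ell(f_s)]$. Letting $s\downarrow1$, we see that both ratios converge to the same number $p_+$. Likewise, the ratios for the left tails converge to a number $p_-$. By \eqref{eq:AQ}, $p_++p_-\ge\gamma/4$. Thus $G\sim(p_++p_-)A$ varies regularly with index $-\alpha$, and $\Pp(W>x)/G(x)$ converges. This is Condition~\ref{cn:DA}, and \eqref{eq:Tails} holds with $c_\pm=\kappa p_\pm$.
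\end{proof}

\section{Realization of limit laws}
\label{sc:Real}

In this section, we prove Theorem~\ref{th:Laws}. We use the notation of Section~\ref{sc:Con}, where $L$ is now a standard Brownian motion. Let $\mathcal L$ be the set of limit laws of $S_n$ over all triplewise independent sequences with marginal $F$.

\begin{lemma}
\label{lm:Closed}
The set $\mathcal L$ is closed under weak convergence.
\end{lemma}

\begin{proof}
Let $\nu_j\in\mathcal L$ converge to $\nu$. Take sequences $(X_k^{(j)})_k$ realizing $\nu_j$, independent for different $j$, and denote their normalized sums by $S_n^{(j)}$. Choose positive integers $N_j$ such that $N_{j+1}\ge2^jN_j$ and such that the law of $S_n^{(j)}$ is within L\'evy distance $1/j$ of $\nu_j$ for all $n\ge N_j$. Put $\tau_1:=0$. For $j\ge2$, let $\tau_j$ be uniform on $\{2N_j,4N_j,\ldots,2^jN_j\}$, independently of everything else. Define
\[
 X_k:=X_k^{(j)}\qquad\text{for}\quad\tau_j<k\le\tau_{j+1}.
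\]
Given $(\tau_j)$, any three of these variables have joint law $F^{\otimes3}$, so the same holds unconditionally.

Let $J=J(n)$ be determined by $\tau_J<n\le\tau_{J+1}$. Then $J\to\infty$ uniformly, and $n\ge N_J$ whenever $J\ge2$. Hence the law of $S_n^{(J)}$ converges to $\nu$. Fix $\delta\in(0,1)$. The possible values of $\tau_2,\tau_3,\ldots$, listed in increasing order, have successive ratios at least $2$. So at most $1+\log_2(1/\delta)$ of them lie in $(\delta n,n)$, and each of these is attained with probability tending to zero. Thus $\Pp(\tau_J>\delta n)\to0$.

The sums $S_n$ and $S_n^{(J)}$ differ only in their first $\tau_J$ terms. Apply Lemma~\ref{lm:Init} to both initial segments, conditionally on $(\tau_j)$, and let $\delta\to0$. It follows that $S_n-S_n^{(J)}\to0$ in probability, so $\nu\in\mathcal L$.
\end{proof}

The next lemma supplies the patterns. Its proof uses the known fact that, for exchangeable variables with finitely many values, $K$-tuplewise independence is a condition on the moments of the counts up to order $K$; compare Benjamini, Gurel-Gurevich and Peled \cite{BGP}.

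\begin{lemma}
\label{lm:Array}
Let $\zeta$ be a random vector in $\RR^d$ with finitely many values, mean zero and covariance matrix at most the identity. There are arrays $(Z_{j,i})_{j\le d,\,i\le M}$ of triplewise independent standard normal variables for which the law of
\[
 \biggl(\frac1{\sqrt M}\sum_{i=1}^MZ_{j,i}\biggr)_{j\le d}
\]
is arbitrarily close to that of $\zeta$ in the weak topology. The arrays can be chosen to have a density with respect to the standard normal law on $\RR^{dM}$ which is constant on each cell of a finite partition into boxes.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and $r\ge2$. Let $Z$ be standard normal, and partition $\RR$ into $r$ intervals of equal normal probability. Let $1,e_1,\ldots,e_{r-1}$ be an orthonormal basis, with respect to the normal law, of the functions which are constant on these intervals. Choose it so that $e_1(Z)$ is a positive multiple of the conditional expectation of $Z$ given its interval. Then $\|Z-e_1(Z)\|_2\to0$ as $r\to\infty$.

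For now, let the $Z_{j,i}$ be mutually independent, with $M\ge3$. Put $D:=d(r-1)$ and
\[
 T_M:=\biggl(\frac1{\sqrt M}\sum_{i=1}^Me_a(Z_{j,i})\biggr)_{j\le d,\ a\le r-1}\in\RR^D.
\]
The law $\pi_M$ of $T_M$ has finite support. As $M\to\infty$, it converges to the standard normal law on $\RR^D$, together with its moments up to order three.

Suppose that $\pi_M'$ is a probability measure on the support of $\pi_M$ with the same moments up to order three. Change the law of the array by the density $(d\pi_M'/d\pi_M)(T_M)$, which is of the required form. We claim that any three entries remain independent and standard normal. Indeed, $T_M$ is in affine one-to-one correspondence with the numbers of entries of each row in each interval. Given these counts, the interval labels are arranged uniformly in each row, independently for different rows. So the conditional probability that three given entries have prescribed labels is a polynomial of degree at most three in $T_M$, and its expectation is unchanged. The conditional law of the array given all labels is also unchanged. This proves the claim.

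We construct $\pi_M'$ in two steps. First, view $\zeta$ as a vector in $\RR^D$, with $\zeta_j$ in position $(j,1)$ and zeros elsewhere. Its covariance matrix $\Sigma$ is at most the identity $I$. We seek a finitely supported law $\chi$ such that
\[
 (1-\delta)\operatorname{law}(\zeta)+\delta\chi
\]
has standard normal moments up to order three. This requires $\chi$ to have mean zero, the positive definite covariance matrix $(I-(1-\delta)\Sigma)/\delta$, and a prescribed symmetric tensor of third moments. By polarization, that tensor is a finite sum $\sum_kv_k^{\otimes3}$ with $v_k\in\RR^D$. A centered variable with values $s>0$ and $-s'<0$ has variance $ss'$ and third moment $ss'(s-s')$. Hence there are independent centered two-valued variables $\eta_k$ with third moment $1$ and arbitrarily small variance. The vector $\sum_k\eta_kv_k$ has the prescribed third moments and arbitrarily small covariance. Adding an independent symmetric vector with finitely many values which supplies the missing covariance, we obtain $\chi$. Let $\zeta'$ follow the displayed mixture.

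Second, let $\zeta_M'$ be a point of the support of $\pi_M$ nearest to $\zeta'$. Every non-empty open set meets this support for large $M$, and $\zeta'$ has finitely many values. Thus $\zeta_M'\to\zeta'$ uniformly. Let $E$ be the unit ball of $\RR^D$. Define a polynomial $p_M$ of degree at most three by requiring that
\[
 \delta\int_Ep_Mw\,d\pi_M=(1-\delta)\biggl(\int w\,d\pi_M-\Ee w(\zeta_M')\biggr)
\]
for all polynomials $w$ of degree at most three. In the basis of monomials, the matrix of this linear system converges to a positive definite Gram matrix, and the right-hand side tends to zero. Hence $p_M$ exists for large $M$ and tends to zero uniformly on $E$. For large $M$, therefore,
\[
 \pi_M':=(1-\delta)\operatorname{law}(\zeta_M')+\delta(1+p_M\One_E)\,\pi_M
\]
is a probability measure with the required support and moments.

As $M\to\infty$, $\pi_M'$ converges weakly to a law within total variation distance $2\delta$ of the law of $\zeta$. After the change of measure, $T_M$ has law $\pi_M'$. By pairwise independence, its $(j,1)$-th coordinate is at $L^2$ distance $\|Z-e_1(Z)\|_2$ from $M^{-1/2}\sum_iZ_{j,i}$. It suffices to take $\delta$ small, $r$ large and then $M$ large.
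\end{proof}

We apply the lemma to the increments of a martingale whose marginals are dilations of the desired limit. Martingales of this kind are studied by Madan and Yor \cite{MY}; an elementary discrete one is enough here.

\begin{proof}[Proof of Theorem~\ref{th:Laws}]
For a pairwise independent sequence with marginal $F$, put
\[
 S_n':=\sum_{k=1}^n\xi_{n,k}\One(|\xi_{n,k}|\le1).
\]
By \eqref{eq:Three}, $\Pp(S_n\ne S_n')\to0$, $\Ee S_n'\to0$ and $\Ee(S_n')^2\to1$. By uniform integrability of $S_n'$ and Fatou's lemma, any limit law of $S_n$ has mean zero and variance at most one.

Conversely, let $\nu$ have mean zero and variance $\sigma_\nu^2\le1$. It suffices to show that $\nu\in\mathcal L$. Taking conditional expectations with respect to finite partitions and using Lemma~\ref{lm:Closed}, we may assume that $\nu$ has finite support.

Fix $\varrho\in(0,1)$ and $d\ge1$. Put $s_j:=\varrho^{-2j}$ and $q:=s_d$. Let $U_0,\ldots,U_d$ be the Markov chain which starts from $\nu$ and, at each step, keeps its value with probability $\varrho$ and otherwise takes a fresh sample from $\nu$. Each $U_j$ follows $\nu$, and $\sqrt{s_j}\,U_j$ is a martingale with variance $\sigma_\nu^2s_j$. Therefore the variables
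\[
 \zeta_j:=\frac{\sqrt{s_j}\,U_j-\sqrt{s_{j-1}}\,U_{j-1}}{\sqrt{s_j-s_{j-1}}},\qquad j=1,\ldots,d,
\]
are centered and uncorrelated, with variance $\sigma_\nu^2\le1$. Take an array $(Z_{j,i})$ from Lemma~\ref{lm:Array}. Divide each $(s_{j-1},s_j]$ into $M$ equal blocks, and let $\psi$ be the joint density of the variables $\Phi(Z_{j,i})$, where $\Phi$ is the standard normal distribution function. This defines a $3$-pattern. By Proposition~\ref{pr:Pattern}, the law of the corresponding $Y$ belongs to $\mathcal L$.

Let $\widetilde L$ be the Brownian motion modified by this pattern with $\theta=1$. The increments within any two blocks keep their joint law. Hence the sums of increments defining $\widetilde L_t$ converge in $L^2$, and $\Ee(\widetilde L_s\widetilde L_t)=\min\{s,t\}$. By \eqref{eq:Y} and Brownian scaling, $Y$ has the law of $\widetilde L_\tau/\sqrt\tau$, where $\log_q\tau$ is uniform on $(0,1)$ and independent of everything else. The index $J$ with $s_J\le\tau<s_{J+1}$ is uniform on $\{0,\ldots,d-1\}$. We have
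\[
 \Ee\biggl(\frac{\widetilde L_\tau}{\sqrt\tau}-\frac{\widetilde L_{s_J}}{\sqrt{s_J}}\biggr)^2=2-2\Ee\sqrt{s_J/\tau}\le2(1-\varrho),\qquad
 \Ee\frac{U_0^2}{s_J}\le\Ee\frac{\widetilde L_1^2}{s_J}\le\frac1{d(1-\varrho^2)}.
\]
Moreover, the increments $(\widetilde L_{s_j}-\widetilde L_{s_{j-1}})/\sqrt{s_j-s_{j-1}}$, $1\le j\le d$, are jointly distributed as the normalized row sums of the array. For fixed $\varrho$ and $d$, we can thus choose the array so that the law of $(\widetilde L_{s_J}-\widetilde L_1)/\sqrt{s_J}$ is arbitrarily close to that of $U_J-U_0/\sqrt{s_J}$.

Since $U_J$ follows $\nu$, the law of $Y$ can be made arbitrarily close to $\nu$: first take $\varrho$ close to $1$, then $d$ large, and then a suitable array. By Lemma~\ref{lm:Closed}, $\nu\in\mathcal L$.
\end{proof}

\begin{remark}
\label{rk:Four}
If $K\ge4$, the fourth moment of $S_n'$ is the same as for mutually independent summands, and it is bounded in $n$ by \eqref{eq:Three}. Every limit law of $S_n$ then has variance exactly one. So the conclusion of Theorem~\ref{th:Laws} fails for each $K\ge4$.
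\end{remark}

\begin{thebibliography}{99}

\bibitem{CE2}
B.~Avanzi, G.~Boglioni Beaulieu, P.~Lafaye de Micheaux, F.~Ouimet, and B.~Wong,
\emph{A counterexample to the existence of a general central limit theorem for pairwise independent identically distributed random variables},
J. Math. Anal. Appl., 499 (2021), 124982.

\bibitem{BJMW}
K.~Bartkiewicz, A.~Jakubowski, T.~Mikosch, and O.~Wintenberger,
\emph{Stable limits for sums of dependent infinite variance random variables},
Probab. Theory Related Fields, 150 (2011), pp.~337--372.

\bibitem{BGP}
I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled,
\emph{On $K$-wise independent distributions and Boolean functions},
arXiv:1201.3261.

\bibitem{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels,
\emph{Regular Variation},
Cambridge University Press, 1987.

\bibitem{CE3}
G.~Boglioni Beaulieu, P.~Lafaye de Micheaux, and F.~Ouimet,
\emph{Counterexamples to the classical central limit theorem for triplewise independent random variables having a common arbitrary margin},
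Depend. Model., 9 (2021), pp.~424--438.

\bibitem{BP}
R.~C. Bradley and A.~R. Pruss,
\emph{A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem},
Stochastic Process. Appl., 119 (2009), pp.~3300--3318.

\bibitem{DF}
D.~Dolgopyat and B.~Fayad,
\emph{Limit theorems for toral translations},
arXiv:2006.11748.

\bibitem{Feller}
W.~Feller,
\emph{An Introduction to Probability Theory and Its Applications, Vol.~II},
2nd ed., Wiley, 1971.

\bibitem{GK}
B.~V. Gnedenko and A.~N. Kolmogorov,
\emph{Limit Distributions for Sums of Independent Random Variables},
Addison-Wesley, 1954.

\bibitem{Janson}
S.~Janson,
\emph{Some pairwise independent sequences for which the central limit theorem fails},
Stochastics, 23 (1988), pp.~439--448.

\bibitem{Kall}
O.~Kallenberg,
\emph{Foundations of Modern Probability},
2nd ed., Springer, 2002.

\bibitem{MY}
D.~B. Madan and M.~Yor,
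\emph{Making Markov martingales meet marginals: with explicit constructions},
Bernoulli, 8 (2002), pp.~509--536.

\bibitem{PB}
A.~Panda and K.~Barman,
\emph{Variance gamma approximation to sums of triplewise independent random variables},
arXiv:2607.04730.

\bibitem{Pruss}
A.~R. Pruss,
\emph{A bounded $N$-tuplewise independent and identically distributed counterexample to the CLT},
Probab. Theory Related Fields, 111 (1998), pp.~323--332.

\bibitem{Raic}
M.~Rai\v{c},
\emph{A completion of counterexamples to the classical central limit theorem for pair- and triplewise independent and identically distributed random variables},
arXiv:2504.04620.

\bibitem{SU}
Ya.~G. Sinai and C.~Ulcigrai,
\emph{A limit theorem for Birkhoff sums of non-integrable functions over rotations},
arXiv:0710.1287.

\bibitem{Weakley}
L.~M.~N. Weakley,
\emph{A strictly stationary, $M$-tuplewise independent counterexample to the central limit theorem},
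arXiv:1210.4598.

\end{thebibliography}

\end{document}
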